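\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pa}{\mathsf{P}}
\newcommand{\Ts}{\mathsf{T}}
\newcommand{\G}{\mathtt{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\allowdisplaybreaks
\title{What Does the Byzantine-Eavesdropper Alliance Cost with Interaction? The Multi-Round Capacity of Quantum Symmetric PIR with Vanishing Error and Leakage}
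\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-1.5cm}

\begin{abstract}
We study quantum symmetric private information retrieval (QSPIR) of one of $K\geq 2$ messages from $N$ entangled servers with $X$-secure storage. Of the servers, $U$ are unresponsive, $T$ collude, and $B$ are Byzantine and allied with an eavesdropper on $E$ links. Nomeir, Aytekin and Ulukus introduced this problem and gave one-round schemes whose rates fall to zero as $T$ or $E$ grows. We allow any number of rounds and vanishing error and leakage. The user is honest and its queries are classical. The eavesdropper can read but not alter classical messages, and can attack tapped qudits arbitrarily. Secrecy is required under every such attack, and delivery is required when the honest servers' qudits are undisturbed.

Let $N_0=N-U-B$ and $H=\max\{X,B\}$. For $H,T<N_0$ we prove that the capacity is $\min\{N_0,2(N_0-H)\}/N$. It depends on neither $T$ nor $E$: all links may be tapped in both directions, and the colluding servers may deviate arbitrarily. The scheme writes the desired shares into EPR pairs held with the user, tests this step, and recycles the pairs, which preserves the superdense coding gain. We also show that classical schemes with any number of rounds have rate at most $(N_0-\max\{H,T,E\})^+/N$, and that $T\geq N_0$ deviating servers force the quantum rate down to at most $N_0/(KN)$.
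\end{abstract}

\section{Introduction}

\subsection{Problem Introduction and Our Contributions}
In QSPIR, a user sends classical queries to entangled servers and receives quantum answers. The user should learn one message and nothing else, and the servers should not learn which one. Nomeir, Aytekin and Ulukus \cite{alliance} observed that Byzantine servers can do more than corrupt their answers: they can pass their storage, masks and queries to an eavesdropper or to the user. For an eavesdropper who may tap different links in the two directions, they obtained, in their first regime, the rate
\begin{align}\label{eq:old}
2\Big(\frac{N-H-M-3B-U}{N}\Big),\qquad H=\max\{X,B\},\quad M=\max\{E+B,T\}.
\end{align}
They later replaced $3B$ by $2B$ \cite{followup}. All the rates in these works require $N>H+M+2B+U$.

We ask which terms of \eqref{eq:old} are forced by the threats themselves, rather than by the demand for a single round with zero error and leakage. The answer is that $M$ disappears entirely, and $3B$ becomes $B$. Apart from the loss of $U+B$ links, only the security of the storage costs anything. We prove a matching converse for every $K\geq2$ (Theorem~\ref{thm:main}). We also prove that interaction alone does not explain the gain (Theorem~\ref{thm:classical}), and that our bound on the number of deviating servers cannot be relaxed (Theorem~\ref{thm:allbad}).

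The difficulty is to obtain all the protections at no cost in rate. A one-time pad from quantum key distribution hides an answer, but the key consumes download comparable to the answer. The known protocols that hide the index from all servers with little communication need those servers to behave. In addition, secure storage keeps its superdense gain only if the answers are decoded jointly, so that the user never learns the individual shares. Our scheme uses one set of EPR pairs to hide both the index and the answer, and one short test to catch both a cheating server and an eavesdropper. It then removes each share from the pairs, although the user does not know that share, and uses the pairs again.

\subsection{Related Work}
Private information retrieval was introduced in \cite{chor}. Capacity results for symmetric privacy, Byzantine servers and secure storage are in \cite{spir,bpir,csa}. Classically, the penalty $2B$ for Byzantine errors can drop to $B$ with vanishing error \cite{epserror} or with interaction \cite{multiround}. Song and Hayashi \cite{songhayashi} found the one-round capacity $\min\{1,2(N-T)/N\}$ of $T$-colluding QSPIR. Their stabilizer construction was abstracted as the $N$-sum box \cite{nsum}, and extended to eavesdroppers \cite{qeaves} and to unresponsive and Byzantine servers \cite{lujafar}. All these quantum schemes have one round. To our knowledge, \cite{followup} has the best published rates for the full problem. SPIR with a public authenticated classical channel and an insecure quantum channel is considered in \cite{konlim,zouchau}, by means of key distribution.

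The closest work in technique concerns a single server. Le Gall \cite{legall} and Kerenidis et al.\ \cite{kllr} use phase kickback to hide the index from a server that follows the protocol exactly. Against a deviating server, communication linear in the database size is necessary \cite{nayak,bb,anchored}. Aharonov et al.\ \cite{anchored} note that the protocol of \cite{kllr} does not consume its entanglement, and suggest using a second server to tie the first to a classical database. Verification of such protocols is also pursued in \cite{liu}.

We borrow phase kickback from \cite{legall}, coherent teleportation from Harrow \cite{harrow}, and the idea of a recyclable entangled pad from Leung \cite{leung}. Our test combines the ideas of purity testing \cite{bcgst} and Freivalds' check \cite{freivalds}. We also use the authentication tags of Rabin and Ben-Or \cite{rb}, and a crude form of player elimination \cite{hmp}. The converses adapt standard arguments from \cite{ns,maurer,nayak,bb}. The main contribution is the capacity-achieving scheme and its security proof.

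\section{Problem Formulation}
There are $N$ servers and $K\geq2$ independent messages $W_1,\ldots,W_K$, each uniform on $\F^L$. We write $w$ for a realization of $W=W_{[K]}$, and put
\begin{align}
N_0=N-U-B\geq1,\qquad H=\max\{X,B\}.
\end{align}
A dealer gives server $n$ the classical storage $S_n$. The storage includes that server's part of any correlated randomness, such as the masks in \cite{alliance}. It must satisfy
\begin{align}\label{eq:xsec}
I(W;S_{\mathcal X})=0,\qquad |\mathcal X|\leq X.
\end{align}
The servers also share a fixed quantum state that is independent of the messages and the storage. Honest servers do not communicate with each other. The user has an index $\theta\in[K]$, and initially shares no key or entanglement with anyone.

A scheme has finitely many rounds. In each round the user sends classical queries. Each query specifies how many classical symbols and how many $q$-dimensional qudits its answer is to contain. All parties may keep quantum memory. The user follows the scheme, keeps its classical records, and finally outputs $\hat W$ or aborts. If at most $\Delta$ symbols and qudits in total are ever requested from any one server, the rate is
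\begin{align}
R=\frac{L}{N\Delta}.
\end{align}
Thus all $N$ downlinks are charged and the upload is free, as in \cite{alliance}.

A single adversary plays both the corrupted servers and the eavesdropper. She fixes a set $\cC$ of servers in advance, takes their storage and quantum systems, and answers for them arbitrarily. In each round she also taps $E$ uplinks and $E$ downlinks. She reads the classical messages on these links, and may apply any operation to the qudits on them jointly with her memory. She cannot alter or forge the classical messages of the user or of uncorrupted servers. She is \emph{static} if she always taps the same $E$ links in both directions, and \emph{dynamic} if she may choose anew for each round and direction. Finally, some uncorrupted servers may stop responding, at times of her choice.

Correctness requires, for all $\theta$ and $w$,
\begin{align}\label{eq:correct}
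\Pr[\hat W\neq w_\theta]\leq\epsilon,
\end{align}
whenever $|\cC|\leq B$, at most $U$ other servers stop, and the qudits of uncorrupted servers are forwarded undisturbed.

The remaining constraints must hold at every step and under every attack, with up to $U+B$ uncorrupted servers stopping (a Byzantine server outside a coalition may simply be silent). Let $\rho^{\theta,w}$ be the adversary's state, let $\tilde\rho^{\theta,w}$ be the joint state of the adversary and the user, and let $d(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. For all $\theta,\theta',w,w'$ we require
\begin{align}
d(\rho^{\theta,w},\rho^{\theta',w})&\leq\eta, &&\text{if }|\cC|\leq T &&\text{(user privacy)},\label{eq:priv}\\
d(\rho^{\theta,w},\rho^{\theta',w'})&\leq\eta, &&\text{if }|\cC|\leq B &&\text{(alliance security)},\label{eq:alliance}\\
d(\tilde\rho^{\theta,w},\tilde\rho^{\theta,w'})&\leq\eta, &&\text{if }|\cC|\leq B,\ w_\theta=w'_\theta &&\text{(symmetric privacy)}.\label{eq:sym}
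\end{align}
A rate is achievable if it is the limit of the rates of schemes with $\epsilon,\eta\to0$, where $q$, $L$ and the number of rounds may vary. The \emph{multi-round capacity} $C$ is the supremum of the achievable rates, or zero if there are none.

\begin{remark}
Relative to \cite{alliance}, we allow many rounds and vanishing $\epsilon,\eta$. The adversary, on the other hand, is stronger, because the Byzantine servers talk to the eavesdropper freely. As in \cite{alliance}, decoding is required for undisturbed answers, while secrecy is required even if the eavesdropper keeps the tapped qudits. Her inability to forge classical messages is essential when $E=N$, since otherwise she could act as the user.
\end{remark}

\section{Main Results}

\begin{theorem}\label{thm:main}
Let $K\geq2$, $T<N_0$ and $0\leq E\leq N$. For static and for dynamic eavesdroppers, the multi-round capacity is
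\begin{align}\label{eq:main}
C=\begin{cases}
\frac{N-U-B}{N}, & H\leq \frac{N_0}{2},\\[3pt]
2\big(\frac{N-U-B-H}{N}\big), & \frac{N_0}{2}<H<N_0,\\[3pt]
0, & H\geq N_0.
\end{cases}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:classical}
If the user and the servers are classical, then, for any number of rounds and already for a static eavesdropper, every achievable rate satisfies
\begin{align}
R\leq\frac{(N_0-\max\{H,T,E\})^+}{N}.
\end{align}
\end{theorem}

\begin{theorem}\label{thm:allbad}
If $T\geq N_0$, so that $N_0$ colluding servers may deviate from the scheme, then $C\leq\frac{N_0}{KN}$.
\end{theorem}

\begin{remark}
Take $N=20$, $X=T=E=4$, $B=U=2$ and a dynamic eavesdropper. The one-round rates of \cite{alliance} and \cite{followup} are $0.2$ and $0.4$. No classical multi-round scheme exceeds $0.6$, and $C=0.8$. For $E\geq8$ neither one-round scheme has a positive rate, and for $E\geq16$ no classical scheme does. The capacity is still $0.8$ at $E=20$ and $T=15$. In particular, the quantum gain is not limited to the factor $2$ of superdense coding.
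\end{remark}

\begin{remark}
The scheme has further properties, proved in Lemma~\ref{lem:constraints}. As long as fewer than $N_0$ servers deviate, the index is hidden even from the pooled states of the eavesdropper and all $N$ servers. Constraints \eqref{eq:alliance} and \eqref{eq:sym} hold with $H$ corrupted servers. With at most $H$ corrupted servers, an eavesdropper who disturbs the qudits can force an abort, but causes a wrong output only with vanishing probability.
\end{remark}

\begin{remark}
At any fixed rate below $C$, our scheme has fixed $L$, a bounded number of rounds, and $\epsilon,\eta=O(q^{-1/2})$. Hence $\epsilon$ and $\eta$ are exponentially small in the message length in bits. The dealer's material serves one retrieval. We do not minimize the storage or the number of rounds, and we do not determine the capacity for $\epsilon=\eta=0$.
\end{remark}

\section{Preliminaries}

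\subsection{Quantum Information Theory}
In the scheme, $q>N$ is an odd prime and $\omega=e^{2\pi i/q}$. Exponents of $\omega$ are computed in $\F$. Let $\mathsf X(a)\ket x=\ket{x+a}$ and $\mathsf Z(a)\ket x=\omega^{\ip ax}\ket x$. For $a=(a',a'')\in\F^{2p}$, define on $p$ qudits
\begin{align}
\Pa(a)=\omega^{\ip{a'}{a''}/2}\,\mathsf X(a')\mathsf Z(a''),\qquad [a,b]=\ip{a''}{b'}-\ip{a'}{b''}.
\end{align}
Then
\begin{align}\label{eq:weyl}
\Pa(a)\Pa(b)=\omega^{[a,b]/2}\,\Pa(a+b)=\omega^{[a,b]}\,\Pa(b)\Pa(a).
\end{align}
We write $\ket\Phi=q^{-p/2}\sum_x\ket x\ket x$ for $p$ EPR pairs. Every operator $\mathsf O$ satisfies $(\mathsf O^\top\otimes \mathsf I)\ket\Phi=(\mathsf I\otimes \mathsf O)\ket\Phi$. The Bell states $\ket{\Phi_a}=(\Pa(a)\otimes \mathsf I)\ket\Phi$ form an orthonormal basis, and $\mathsf J$ denotes the unitary $\ket{\Phi_a}\mapsto\ket a$. The teleportation identity is
\begin{align}\label{eq:tele}
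\ket\varphi_{\cA}\ket\Phi_{\cR\cY}=q^{-p}\sum_{a\in\F^{2p}}\ket{\Phi_a}_{\cA\cR}\otimes\Pa(a)^\dagger\ket\varphi_{\cY}.
\end{align}

Entropies are in base $q$, except for the binary entropy $h_2$, which is in bits. We use two standard facts. If $d(\rho,\sigma)\leq\eta$, then purifications of $\rho$ and $\sigma$ can be brought within distance $\sqrt{2\eta}$ by a unitary on the purifying system (Uhlmann's theorem). If two states of $\cA\cY$ are within distance $\delta$, their conditional entropies $S(\cA|\cY)$ differ by at most $2\delta\log_q\dim\cA+(1+\delta)h_2(\frac{\delta}{1+\delta})$ \cite{winter}.

\subsection{An $N_0$-Sum Box for Secret Shares}\label{sec:box}
We use the following instance of the construction in \cite{songhayashi,nsum,lujafar}. Assume $H<N_0$, and fix a set $\cN$ of $N_0$ servers and distinct $\alpha_n\in\F$. Put
\begin{align}
k_1=\lfloor N_0/2\rfloor,\quad k_2=\lceil N_0/2\rceil,\quad H_i=\max\{H,k_i\},\quad \nu_n=\prod_{n'\in\cN\setminus\{n\}}(\alpha_n-\alpha_{n'})^{-1}.
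\end{align}
Consider a pair $(p_1,p_2)$ of polynomials of degree less than $N_0$. Its \emph{label} consists of the coefficients of $p_i$ of degree at least $k_i$, for $i=1,2$. Its \emph{data} consists of those of degree at least $H_i$. The data is part of the label, and has
\begin{align}
\lambda=2N_0-H_1-H_2=\min\{N_0,\,2(N_0-H)\}
\end{align}
symbols. To share $\lambda$ symbols, take them as the data, choose the other coefficients uniformly, and give server $n$ the share $s_n=(p_1(\alpha_n),\nu_np_2(\alpha_n))$. Since $H_i\geq H$, any $H$ shares are uniform and independent of the data.

\begin{lemma}\label{lem:box}
There is an orthonormal basis $\{\ket{\Omega_x}:x\in\F^{N_0}\}$ of $N_0$ qudits such that $\bigotimes_{n}\Pa(s_n)$ maps $\ket{\Omega_x}$ to $\ket{\Omega_{x+x'}}$ up to a phase, where $x'$ is the label of $(p_1,p_2)$.
\end{lemma}

\begin{proof}
Let $\mathcal V=\{(p(\alpha_n))_n:\deg p<k_1\}$, whose dual is $\mathcal V^\perp=\{(\nu_np(\alpha_n))_n:\deg p<k_2\}$. Let $\ket{\Omega_0}$ be the uniform superposition over $\mathcal V$. Up to a phase, $\mathsf X(a')\mathsf Z(a'')\ket{\Omega_0}$ depends only on the cosets $a'+\mathcal V$ and $a''+\mathcal V^\perp$, which are specified by the label. Different labels give states with disjoint supports or with different characters of $\mathcal V$. These states are therefore orthogonal.
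\end{proof}

\section{Achievable Scheme for One Block}\label{sec:scheme}
Assume $H<N_0$. Fix an integer $m\geq2$ and put $\ell=m^2$. Each message consists of $m$ blocks of $\lambda m\ell-1$ symbols. This section describes one \emph{attempt} to retrieve one block from one set $\cN$ of $N_0$ servers. The attempt fails at once if an answer is missing or a check fails. The dealer prepares independent material for every pair of a set $\cN$ and a block.

\subsection{Authenticated Openings}\label{sec:open}
At certain points, server $n$ must reveal a vector $O(r)$. Here $r$ is chosen by the user, and the entries of $O$ are polynomials in $r$ of degree at most $2$ that are known to the dealer. For each other server $n'\in\cN$, the dealer picks a uniform vector $\mu$ and a uniform polynomial $\beta$ of degree at most $2$. Server $n'$ stores $(\mu,\beta)$, and server $n$ stores the polynomial $\ip{\mu}{O(\cdot)}+\beta(\cdot)$.

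To \emph{open} $O(r)$, server $n$ sends it together with the $N_0-1$ tags $\ip\mu{O(r)}+\beta(r)$. The user forwards $r$, the claimed value and the appropriate tag to each $n'$, which replies with one symbol stating whether they agree. All of these servers must accept. Each key $(\mu,\beta)$ is used once.

\subsection{Verified Kickback}\label{sec:kick}
This subroutine is run by the user and one server. For $j\in[m]$, the server holds a register $\cR_j$ and the user holds a register $\cY_j$, each of $p$ qudits. The server has a \emph{table} of vectors $g_{k,j}$, $k\in[K]$, $j\in[m]$, in a public subspace $\cL\subseteq\F^{2p}$. The aim is to apply $\Pa(g_{\theta,j})$ to $\cY_j$ for every $j$.

For each call, the dealer gives the server a uniform $g_0\in\cL$ and independent uniform polynomials $f_1,\ldots,f_m$ of degree at most $2$ on $\F^{1+Km}$. For $z=(z_0,(z_{k,j}))\in\F^{1+Km}$, write
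\begin{align}
\G z=z_0g_0+\sum_{k,j}z_{k,j}\,g_{k,j}.
\end{align}
Let $e_{k,j}$ be the unit vector at coordinate $(k,j)$, so that $\G e_{k,j}=g_{k,j}$.

\begin{enumerate}[(a)]
\item For each $j$, the server prepares a register $\cZ_j$ in the uniform superposition $\ket+$ over $\F^{1+Km}$. It applies $\sum_z\omega^{f_j(z)}\ket z\bra z\otimes\Pa(\G z)^\top$ to $\cZ_j\cR_j$, and sends $\cZ_j$.
\item After receiving all the $\cZ_j$, the user sends a uniform $r\in\F^{Km}$. Put $\zeta=(1,r)$.
\item The server opens, as in Section~\ref{sec:open}, the vector $v$ and the coefficients of the affine functions $h_1,\ldots,h_m$ given by
\begin{align}\label{eq:opening}
v=\G\zeta,\qquad h_j(z)=f_j(z+\zeta)-f_j(z)-\tfrac12[v,\G z].
\end{align}
\item The user performs the two-outcome projective measurement of whether its state is fixed by all of the unitaries
\begin{align}\label{eq:test}
\Ts_j=\sum_z\omega^{h_j(z)}\ket{z+\zeta}\bra z\otimes\Pa(v)\quad\text{on }\cZ_j\cY_j,\qquad j\in[m].
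\end{align}
If this test passes, the user measures each $\cZ_j$ in the standard basis, obtains $z^{(j)}$, and sends $a^{(j)}=z^{(j)}-e_{\theta,j}$.
\item The server applies the inverse of $\Pa(\G a^{(j)})^\top$ to $\cR_j$.
\end{enumerate}
The same $v$ serves all $m$ registers. This is why a call is cheap.

\subsection{Storage}
The dealer picks independent uniform $\kappa_n\in\F$ for $n\in\cN$, and puts $\kappa=\sum_n\kappa_n$. It regards the block of message $k$ as the nonconstant coefficients of a polynomial $c_k$ of degree less than $\lambda m\ell$, and chooses the constant coefficient so that
\begin{align}\label{eq:root}
c_k(\kappa)=0,\qquad k\in[K].
\end{align}
It splits the coefficients of $c_k$ into $m\ell$ groups of $\lambda$, and shares all groups independently as in Section~\ref{sec:box}. Server $n$ arranges its shares of $c_k$ as $m$ vectors $s_{k,j}\in\F^{2\ell}$, $j\in[m]$; we suppress $n$ in this notation. It also stores $\kappa_n$, the randomness for two calls of the subroutine, and the authentication material.

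The servers share $m\ell$ copies of $\ket{\Omega_0}$. The qudits of server $n$ form registers $\cA_1,\ldots,\cA_m$ of $\ell$ qudits each.

\subsection{Retrieval}
At the start of an attempt, each server in $\cN$ shares $2\ell$ EPR pairs with the user for each $j\in[m]$. They are split into registers $\cR'_j\cY'_j$ and $\cR''_j\cY''_j$ of $\ell$ pairs each. Steps 1--3 are run with each server in turn.

\begin{enumerate}
\item \emph{Write.} Call the subroutine on the registers $\cR'_j\cY'_j$, with $\cL=\F^{2\ell}$ and the table $(s_{k,j})$.

\item \emph{Transfer.} For each $j$, the server applies $\mathsf J$ to $\cA_j\cR'_j$ and names the result $\cR^{\rm new}_j$. Controlled on the value $a$ of this register, it applies $\Pa(a)$ to $\cR''_j$, and then sends $\cR''_j$. The user applies $\mathsf J$ to $\cR''_j\cY''_j$ and names the result $\cY^{\rm new}_j$. Controlled on its value $a$, the user applies $\Pa(a)$ to $\cY'_j$.

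\item \emph{Erase.} For $s\in\F^{2\ell}$, define $s^\sharp\in\{0\}\times\F^{2\ell}\subseteq\F^{4\ell}$ by $\Pa(s^\sharp)\ket a=\omega^{[a,s]}\ket a$. Call the subroutine on the registers $\cR^{\rm new}_j\cY^{\rm new}_j$, with $\cL=\{0\}\times\F^{2\ell}$ and the table $(-s_{k,j}^\sharp)$. These registers serve as the EPR pairs of the next attempt.

\item \emph{Decode.} The registers $\cY'_j$ of the $N_0$ servers form $m\ell$ groups of $N_0$ qudits. The user measures each group in the basis of Lemma~\ref{lem:box}, and assembles the data parts of the labels into a polynomial $\hat c$. Only then does it ask the servers to open the $\kappa_n$. The attempt succeeds if $\hat c(\kappa)=0$, and the block is then read from $\hat c$.
\end{enumerate}

Step 2 is coherent teleportation \cite{harrow}. Let $\mathsf D$ be the user's unitary in that step, for one $j$. By \eqref{eq:weyl},
\begin{align}\label{eq:push}
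\mathsf D\,\Pa(s)_{\cY'_j}=\big(\Pa(s)_{\cY'_j}\otimes\Pa(s^\sharp)_{\cY^{\rm new}_j}\big)\,\mathsf D.
\end{align}
So the transfer leaves a copy of the share on the regenerated pairs, and step 3 removes it.

\section{Handling the Byzantine and Unresponsive Servers}\label{sec:rate}
The user does not try to locate faults. It lists the $\Gamma=\binom N{N_0}$ sets $\cN$ in a fixed order. On starting a set, it asks each member to prepare $2m\ell$ EPR pairs and send one half of each. It then attempts the remaining blocks in order. After a failure it abandons all quantum registers used with that set, moves to the next set, and retries the current block. It aborts if the list is exhausted.

There are at most $m+\Gamma$ attempts, and no material is used twice. In one attempt, a server sends
\begin{itemize}
\item $m\ell$ qudits in the transfer;
\item $m(Km+1)$ qudits and $2\ell+m(Km+2)$ symbols in each of its two calls, since $\dim\cL=2\ell$ in both;
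\item at most $6N_0$ symbols for $\kappa_n$, tags and verdicts.
\end{itemize}
With $\ell=m^2$, we may therefore take
\begin{align}
\Delta=(m+\Gamma)\big(m^3+4(K+1)m^2+6m+6N_0\big)+2\Gamma m^3,\qquad L=m(\lambda m^3-1).
\end{align}
The rate does not depend on $q$, and
\begin{align}\label{eq:rate}
\lim_{m\to\infty}\frac{L}{N\Delta}=\frac\lambda N,
\end{align}
which is the value in \eqref{eq:main}.

\section{Proofs}

\subsection{Achievability in Theorem~\ref{thm:main}}
We let the adversary tap all links and stop any number of servers. We write $\approx$ for trace distance $O(q^{-1/2})$, where the constant depends only on $N$, $K$ and $m$. The numbers of calls and openings do not depend on $q$, so errors of this size may be added over them.

For one call, define on the user's registers $\cZ_j\cY_j$
\begin{align}
\mathsf V_j=\sum_z\omega^{f_j(z)}\ket z\bra z\otimes\Pa(\G z),\qquad \Ts_j(u)=\mathsf V_j\,(\mathsf X(u)\otimes\mathsf I)\,\mathsf V_j^\dagger .
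\end{align}
By \eqref{eq:weyl},
\begin{align}\label{eq:Tu}
\Ts_j(u)=\sum_z\omega^{f_j(z+u)-f_j(z)-[\G u,\G z]/2}\ket{z+u}\bra z\otimes\Pa(\G u).
\end{align}
Hence $\Ts_j=\Ts_j(\zeta)$ whenever the opening is true.

\begin{lemma}\label{lem:complete}
If all servers of $\cN$ are uncorrupted and responsive and their qudits are undisturbed, then every attempt with $\cN$ succeeds, gives $\hat c=c_\theta$, and restores the EPR pairs.
\end{lemma}

\begin{proof}
Suppose a call starts with $\cR_j\cY_j$ in the state $\Pa(b_j)_{\cY_j}\ket\Phi$, where $[b_j,\cL]=0$. After step (a), the state is $\mathsf V_j(\ket+\otimes\Pa(b_j)_{\cY_j}\ket\Phi)$, which passes the test. Given the outcome $z^{(j)}$, the net operator on $\cR_j$ is $\Pa(\G(z^{(j)}-a^{(j)}))^\top=\Pa(g_{\theta,j})^\top$, up to a phase. So the call replaces $b_j$ by $b_j+g_{\theta,j}$.

The write call thus takes $b_j=0$ to $s_{\theta,j}$. By \eqref{eq:tele}, a transfer that starts from exact EPR pairs moves the content of $\cA_j$ to $\cY'_j$, and leaves $\ket\Phi$ on $\cR_j^{\rm new}\cY_j^{\rm new}$. By \eqref{eq:push}, the actual transfer gives this state with $\Pa(s_{\theta,j})\otimes\Pa(s_{\theta,j}^\sharp)$ applied. In the erase call $[s_{\theta,j}^\sharp,\cL]=0$, so that call restores $\ket\Phi$. Lemma~\ref{lem:box} gives $\hat c=c_\theta$, which is accepted by \eqref{eq:root}.
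\end{proof}

We compare the real execution with three thought experiments against the same adversary.
\begin{itemize}
\item In the \emph{checked} execution, an attempt also fails whenever an opening is false.
\item The \emph{null} execution is the checked execution with $a^{(j)}=z^{(j)}$ in every call. It does not use $\theta$.
\item The \emph{blank} execution is the null execution in which every uncorrupted server uses the zero table in every call, with tags prepared accordingly.
\end{itemize}

\begin{lemma}\label{lem:checked}
If $|\cC|<N_0$, the global states of the real and checked executions are $\approx$ at every step.
\end{lemma}

\begin{proof}
The executions agree until a false opening is accepted. A false opening comes from a corrupted server, so some other server of $\cN$ is an uncorrupted verifier. Its key $\mu$ is independent of the adversary's view, because $\beta$ masks the tag polynomial. A claimed value $O'\neq O(r)$ is accepted only if the adversary guesses $\ip\mu{O'-O(r)}$, which has probability $1/q$.
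\end{proof}

The next lemma shows that, whatever the adversary does, the effect of the index is a unitary on the user's side.

\begin{lemma}\label{lem:frame}
Fix $\theta$ and all the dealer's choices. At every step, the global states satisfy
\begin{align}
\rho_{\rm checked}\approx\mathsf F\rho_{\rm null}\mathsf F^\dagger .
\end{align}
Here $\mathsf F$ is a unitary on the user's registers and records, determined by $\theta$ and the shares of message $\theta$. It adds $c_\theta$ to each recorded $\hat c$, and does not change the record of which attempts succeeded.
\end{lemma}

\begin{proof}
Consider one call. Let $\ket\psi$ purify the global state when the user has received the $\cZ_j$. This state does not depend on $r$. Until step (d), the other parties act only on other registers, so their actions commute with the user's test.

The operators $\Ts_j(u)$ commute, and $\Ts_j(u)\Ts_j(u')=\Ts_j(u+u')$. Hence there are orthogonal projectors $\Pi_\chi$, indexed by $\chi=(\chi_1,\ldots,\chi_m)\in(\F^{1+Km})^m$, that sum to the identity and satisfy $\Ts_j(u)\Pi_\chi=\omega^{\ip{\chi_j}u}\Pi_\chi$. In the checked execution the test is run only on a true opening. Its accepting projector is therefore
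\begin{align}
\Pi(r)=\sum_{\chi:\ \ip{\chi_j}{(1,r)}=0\ \forall j}\Pi_\chi .
\end{align}
A fixed $\chi\neq0$ occurs in this sum with probability at most $1/q$. Thus
\begin{align}
\mathbb E_r\big\|(\Pi(r)-\Pi_0)\ket\psi\big\|^2\leq 1/q .
\end{align}
The unitary $\Ts^*=\bigotimes_j\Ts_j(e_{\theta,j})$ is the identity on the range of $\Pi_0$. So applying $\Ts^*$ right after a passed test changes the global state by at most $2q^{-1/2}$ in trace distance. We make this change in every call.

By \eqref{eq:Tu}, we have
\begin{align}
(\bra{a+e_{\theta,j}}\otimes\mathsf I)\,\Ts_j(e_{\theta,j})=\bra a\otimes\Pa(g_{\theta,j}),
\end{align}
up to a phase that depends on the classical outcome. A modified call is therefore exactly a null call followed, if the test passed, by $\Pa(g_{\theta,j})$ on each $\cY_j$ and by a shift of the user's record of $z^{(j)}$.

It remains to move these operators past the later steps. The write call creates $\Pa(s_{\theta,j})$ on $\cY'_j$. Identity \eqref{eq:push} holds for arbitrary input states, and shows that the transfer adds $\Pa(s_{\theta,j}^\sharp)$ on $\cY^{\rm new}_j$. This operator commutes with the test of the erase call, because there $\Pa(v)$ is diagonal too. If that test passes, it is cancelled by $\Pa(-s^\sharp_{\theta,j})$. By Lemma~\ref{lem:box}, the operators on the $\cY'_j$ only shift the labels measured in step 4, and they add $c_\theta$ to $\hat c$. By \eqref{eq:root}, this does not affect the check $\hat c(\kappa)=0$. When an attempt fails, any remaining operators stay on abandoned registers. Let $\mathsf F$ be the product of the remaining operators and the shifts, controlled on the user's record of its progress.
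\end{proof}

The same test also stops an eavesdropper from using the subroutine to read the table of an uncorrupted server.

\begin{lemma}\label{lem:blank}
Fix all shares and all $\kappa_n$, and average over the dealer's other choices. At every step, the joint states of the user and the adversary in the null and blank executions are $\approx$.
\end{lemma}

\begin{proof}
We replace the table by zero in one call of one uncorrupted server at a time. The input state of the call is independent of its $g_0$, $f_1,\ldots,f_m$ and $r$. The revealed tags are functions of the opened values and of keys independent of these variables, so we may ignore them. We may also suppose that $r$ is drawn in advance and kept secret until step (b). We include the registers $\cR_j$ in the output of the call if step (e) is carried out. Otherwise they are never used again, and we trace them out.

\emph{Change of variables.} Fix $r$. Write each $z$ uniquely as $z=t\zeta+y$, where $t=z_0$ and $y=y(z)$ has $y_0=0$. Then $\G z=tv+\G y$, where $\G y$ depends only on the table and $y$. Put
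\begin{align}
f'_j(z)=f_j(z)-\tfrac t2[v,\G y].
\end{align}
For each $r$, the map $(g_0,f_1,\ldots,f_m)\mapsto(v,f'_1,\ldots,f'_m)$ is a bijection. So the new variables are uniform and independent of $r$. From \eqref{eq:weyl} and \eqref{eq:opening},
\begin{align}
\omega^{f_j(z)}\Pa(\G z)^\top=\Pa(\G y)^\top\,\omega^{f'_j(z)}\Pa(tv)^\top,\qquad h_j(z)=f'_j(z+\zeta)-f'_j(z).
\end{align}
Consequently, the server acts exactly like a server with the zero table and randomness $(v,f'_1,\ldots,f'_m)$, except for two extra operations on $\cR_j$. In step (a) it applies $\Pa(\G y)^\top$, controlled on the $y$-part of $\cZ_j$. In step (e) it applies the inverse of $\Pa(\G\,y(a^{(j)}))^\top$.

\emph{The control is classical.} Expand
\begin{align}
f'_j(t\zeta+y)=\phi_j(y)+t\ip{\gamma_j}y+\delta_jt^2+\delta'_jt,
\end{align}
where $\phi_j$ has degree at most $2$, and $\phi_j,\gamma_j,\delta_j,\delta'_j$ are independent and uniform. The opening does not involve $\phi_j$. Averaging over the linear part of $\phi_j$ dephases $y$. In both versions we may therefore let the server measure $y$ before sending $\cZ_j$. The outcome $y_j$ is uniform and independent of the other variables.

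The first extra operation is now a fixed Weyl operator on $\cR_j$, which is invisible while $\cR_j$ is traced out. If step (e) is reached with $y(a^{(j)})=y_j$, the two extra operations cancel up to a phase. So the distance between the two versions is at most the probability that the test passes and $y(a^{(j)})\neq y_j$ for some $j$.

\emph{A changed value is caught.} In a null call $a^{(j)}=z^{(j)}$. The test preserves the $y$-part of each $\cZ_j$. To compute the probability, we may therefore suppose that the user measures this part on receipt, with outcome $y'_j$.

Put $\delta''_j=\ip{\gamma_j}{y_j}+\delta'_j$. Given $y_j$, step (a) depends on $(\gamma_j,\delta'_j)$ only through $\delta''_j$, which is independent of $\gamma_j$. Condition on $r,v,y_j,y'_j,\delta_j$ and $\delta''_j$. Then $\gamma_j$ is still uniform, and the state of $\cZ_j\cY_j$ does not depend on it. On the other hand,
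\begin{align}
h_j(t\zeta+y'_j)=\ip{\gamma_j}{y'_j-y_j}+\delta''_j+\delta_j(2t+1).
\end{align}
If $y'_j\neq y_j$, then on the subspace $y=y'_j$ the operator $\Ts_j$ is a fixed unitary times a uniform $q$th root of unity. Eigenspaces of a unitary for different eigenvalues are orthogonal, so the test passes with probability at most $1/q$. By a union bound over $j$, one replacement changes the state by at most $m/q$.
\end{proof}

\begin{lemma}\label{lem:constraints}
The scheme satisfies \eqref{eq:xsec}, and the following hold with $\epsilon,\eta=O(q^{-1/2})$.
\begin{enumerate}[(i)]
\item If $|\cC|<N_0$, then the bound in \eqref{eq:priv} holds, even for the joint state of the adversary and all servers.
\item If $|\cC|\leq H$, then the bounds in \eqref{eq:alliance} and \eqref{eq:sym} hold.
\item If $|\cC|\leq H$, then under any attack the user outputs a wrong message with probability at most $\epsilon$. Moreover, \eqref{eq:correct} holds.
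\end{enumerate}
\end{lemma}

\begin{proof}
The shares of any $H$ servers are uniform and independent of the messages and the $\kappa_n$. The rest of their storage is computed from these shares, their $\kappa_n$, and independent randomness. This gives \eqref{eq:xsec}.

(i) Apply Lemmas~\ref{lem:checked} and~\ref{lem:frame} and trace out the user. What remains is $\approx$ a state of the null execution, which does not use $\theta$.

(ii) By Lemmas~\ref{lem:checked}--\ref{lem:blank},
\begin{align}\label{eq:ideal}
\tilde\rho^{\theta,w}\approx\mathbb E\big[\mathsf F\,\tilde\rho_{\rm blank}\,\mathsf F^\dagger\big],
\end{align}
where the expectation is over the shares and the $\kappa_n$. The state $\tilde\rho_{\rm blank}$ depends only on the shares of $\cC$ and the $\kappa_n$, whose joint law does not depend on $(\theta,w)$. Tracing out the user gives \eqref{eq:alliance}. The unitary $\mathsf F$ depends only on $\theta$ and the shares of message $\theta$. Given these shares and the $\kappa_n$, the shares of the other messages held by $\cC$ are uniform. So the right side of \eqref{eq:ideal} depends on $w$ only through $w_\theta$, which gives \eqref{eq:sym}.

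(iii) On the right side of \eqref{eq:ideal}, an attempt gives $\hat c=c_\theta+\xi$, where $\xi$ is the polynomial measured in the blank execution. A wrong block is accepted only if $\xi\neq0$ and $\xi(\kappa)=0$. Some $n\in\cN$ is uncorrupted, and in the blank execution its $\kappa_n$ is independent of everything that happens before $\xi$ is measured. Hence $\kappa$ is uniform given $\xi$, and the event has probability at most $\lambda m\ell/q$.

Under the hypotheses of \eqref{eq:correct}, some set in the user's list contains only uncorrupted, responsive servers. By Lemma~\ref{lem:complete} the user never moves past that set, and so does not abort.
\end{proof}

Choosing $m$ large in \eqref{eq:rate} and then letting $q\to\infty$ proves the achievability part of Theorem~\ref{thm:main}.

\subsection{Converse in Theorem~\ref{thm:main}}
In the remaining proofs, fix a set $\cN$ of $N_0$ servers. A \emph{reference execution} is one in which these servers follow the scheme, the other $U+B$ are silent, and nothing is disturbed. Condition \eqref{eq:correct} applies to it. The following bound is in the spirit of \cite{ns}.

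\begin{lemma}\label{lem:dominate}
Consider a reference execution with any user strategy that sends classical queries and respects the budget $\Delta$. Let $\sigma_w$ be the user's final state. There is a state $\sigma$ such that $\sigma_w\leq q^{N_0\Delta}\sigma$ for all $w$.

If $\cH\subseteq\cN$ and $S_{\cH}$ is independent of $W$, there is also a state $\sigma'$ such that $\sigma_w\leq q^{2(N_0-|\cH|)\Delta}\sigma'$ for all $w$. For classical answers, the factor $2$ in the exponent can be omitted.
\end{lemma}

\begin{proof}
Fix the complete sequence $Q$ of queries. It determines the servers' operations and the sizes of the answers. These operations do not act on the user's registers, so they can be performed first, giving a state $\rho^{w,Q}$ of all the answers. The branch of the user's strategy that issues $Q$ is a completely positive map $\Lambda_Q$, and
\begin{align}
\sigma_w=\sum_Q\Lambda_Q(\rho^{w,Q}).
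\end{align}
We have $\rho^{w,Q}\leq q^{N_0\Delta}\pi^Q$, where $\pi^Q$ is maximally mixed. The operator $\sigma=\sum_Q\Lambda_Q(\pi^Q)$ has trace one, since it is the user's final state when all answers are maximally mixed. This proves the first claim.

The answers from $\cN\setminus\cH$ have total dimension $D\leq q^{(N_0-|\cH|)\Delta}$. Averaging over the $D^2$ Weyl operators on them makes them maximally mixed, and one of these operators is the identity. Hence
\begin{align}
\rho^{w,Q}\leq D^2\,\pi^Q_{\cN\setminus\cH}\otimes\rho^{w,Q}_{\cH}.
\end{align}
For classical answers, this holds with $D$ in place of $D^2$. The state $\rho^{w,Q}_{\cH}$ depends on $w$ only through the law of $S_{\cH}$, and so not at all. Take $\sigma'$ to be the user's final state when the servers in $\cN\setminus\cH$ send maximally mixed answers.
\end{proof}

If $\sigma_w\leq q^x\sigma$ for all $w$, then any measurement finds the uniform message $W_\theta$ with probability at most $q^{x-L}$. The first claim thus gives $1-\epsilon\leq q^{N_0\Delta-L}$.

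Now take $\cH\subseteq\cN$ of size $\min\{H,N_0\}$. By \eqref{eq:xsec}, or by \eqref{eq:alliance} at the start of the execution, the law of $S_{\cH}$ given any $w$ is within $\eta$ of one fixed law. By a maximal coupling, the dealer can give $S_{\cH}$ exactly that law while changing the storage with probability at most $\eta$. The error of the reference execution is then at most $\epsilon+\eta$, and the second claim applies. Together,
\begin{align}\label{eq:converse}
1-\epsilon-\eta\leq q^{\min\{N_0,\,2(N_0-H)^+\}\Delta-L}.
\end{align}
If $\epsilon+\eta<1/2$, the integer exponent must be nonnegative. Hence $R\leq\min\{N_0,2(N_0-H)^+\}/N$, which completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:classical}}
The bound $R\leq(N_0-H)^+/N$ follows as in \eqref{eq:converse}, using the classical case of Lemma~\ref{lem:dominate}.

Let $\cG\subseteq\cN$ have size $\min\{\max\{T,E\},N_0\}$. Let $\tau$ be the two-way transcript on the links of $\cG$ in a reference execution. Suppose that $w$ and $w'$ differ only in message $\theta$. If $|\cG|\leq E$, the laws of $\tau$ under $(\theta,w)$ and $(\theta,w')$ are within $\eta$ by \eqref{eq:alliance}. If $|\cG|\leq T$, choose $\theta'\neq\theta$ and pass through $(\theta',w)$ and $(\theta',w')$. By \eqref{eq:priv}, \eqref{eq:sym} and \eqref{eq:priv} again, the laws are within $3\eta$. In either case, the continuity of conditional entropy gives $I(W_\theta;\tau)\leq o(1)L$ as $\eta\to0$.

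Next we use the secret-key argument of \cite{maurer}. Let $Y$ consist of $W$, the storage and the servers' local randomness. Let $V$ be the user's view, including its randomness. We follow $I(Y;V|\tau)$ through the execution. It starts at zero. A query to $\cG$ is a function of $V$, and an answer from $\cG$ is a function of $(Y,\tau)$. Appending either one to $\tau$ and $V$ cannot increase the quantity. Other queries leave it unchanged, and any other answer increases it by at most the expected length of that answer. So at the end $I(Y;V|\tau)\leq(N_0-|\cG|)\Delta$. By Fano's inequality,
\begin{align}
(1-o(1))L\leq I(W_\theta;V)\leq I(W_\theta;\tau)+I(Y;V|\tau)\leq o(1)L+(N_0-|\cG|)\Delta .
\end{align}
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:allbad}}
We use the purification attack of \cite{nayak,bb}. The adversary corrupts $\cN$, and the other servers are silent. She ignores her storage. Instead she simulates the dealer and the honest servers coherently, starting from a uniform superposition of $w$ in a register that she uses only as a control. She keeps a copy of every classical message.

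Purify the user as well, and let $\ket{\Psi^\theta}$ be the final joint state. Measuring the register $w$ yields a reference execution with uniform $W$. By \eqref{eq:priv} and Uhlmann's theorem, for each $k$ a unitary on the purified user takes $\ket{\Psi^1}$ to within $\sqrt{2\eta}$ of $\ket{\Psi^k}$. Let $\cY$ be the purified user's system when $\theta=1$. Then each $W_k$ can be decoded from $\cY$ with error at most $\epsilon+\sqrt{2\eta}$, so $I(W_k;\cY)\geq(1-o(1))L$.

The purified user is a strategy covered by Lemma~\ref{lem:dominate}. Since $\sigma_w\leq q^{N_0\Delta}\sigma$, the relative entropy of each $\sigma_w$ with respect to $\sigma$ is at most $N_0\Delta$, and so $I(W;\cY)\leq N_0\Delta$. The messages are independent, and therefore
\begin{align}
(1-o(1))KL\leq\sum_{k=1}^KI(W_k;\cY)\leq I(W;\cY)\leq N_0\Delta .
\end{align}
This gives $C\leq N_0/(KN)$.\qed

\end{document}
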